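# Inverse obnoxious center location on networks with variable vertex coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract** The edges of a network are straight segments in a normed space and may cross. Its vertices can be moved, without bounds, at positive costs per unit distance. We ask for the cheapest relocation after which a given point on a given edge is an obnoxious center. For every fixed semialgebraic norm in the plane, this problem is polynomially solvable if the unit ball is a polygon and NP-hard otherwise. In particular, it is NP-hard in the Euclidean plane. For each of these norms it has a fully polynomial approximation scheme, and it is polynomially solvable if all cost coefficients are equal. In Euclidean space whose dimension is part of the input, it has a polynomial approximation scheme but, unless P = NP, no fully polynomial one.

**Keywords** Obnoxious center location · Inverse optimization · Variable coordinates · Computational complexity · Approximation scheme

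## 1 Introduction

An obnoxious center of a network is a point whose distance to the nearest customer is as large as possible. It models the site of a facility that nobody wants nearby. Algorithms for finding such a point are given by Burkard et al. (2001) and Cabello and Rote (2010). In the *inverse* problem the site has already been chosen, and the data must be changed as cheaply as possible so that this choice becomes optimal.

Alizadeh and Burkard (2013) introduced the inverse obnoxious center problem with variable edge lengths and solved it in linear time. Later, Alizadeh and Etemad (2018) treated sites restricted to vertices. In these models each length is changed independently of the others, so the result need not fit on a map. Take a unit square with both diagonals, and let the site be the midpoint of a side that is expensive to lengthen. The optimal modification shortens both diagonals to length 1, which turns the square into a regular tetrahedron. We therefore ask what becomes of the problem if *lengths can only be changed by moving the customers*.

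Variable coordinates have been studied for continuous location problems. Baroughi Bonab et al. (2010) proved that the weighted inverse 1-median problem is then NP-hard for the rectilinear and Chebyshev norms, and Tour-Savadkoohi and Fathali (2025) proposed an iterative method for single facility problems. Demaine et al. (2009) and Anari et al. (2016) moved points to obtain properties such as connectivity at a given distance threshold. In our problem the threshold is itself a distance between two moving points. We know of no earlier work on it.

Section 2 states the model and reduces it to an unconstrained problem with a single concave term. Section 3 derives exact algorithms for polyhedral norms and for comparable costs, followed by the approximation schemes. Section 4 shows that one curved arc on the unit circle of a semialgebraic planar norm makes the problem NP-hard, although the problem is convex once the direction of one edge is known. It also rules out a fully polynomial scheme in unbounded dimension, unless P = NP. Open questions are collected in Sect. 5.

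## 2 The inverse model with variable coordinates

Let $G=(V,E)$ be a connected simple graph with $n$ vertices. Vertex $v$ has a position $p_v\in\mathbb Q^d$ and a rational cost coefficient $c_v>0$. Edges are straight segments whose lengths are measured in a norm $\|\cdot\|$. Crossings do not create junctions. An *obnoxious center* is a point of the network that maximizes the network distance to the nearest vertex. A path from the interior of an edge to a vertex passes through an end of that edge, which gives the following fact.

**Lemma 2.1** (optimality criterion; Alizadeh and Burkard 2013) *The obnoxious centers are the midpoints of the longest edges.*

Let $s$ be an interior point of an edge $e^s=ab$. The *inverse obnoxious center problem with variable coordinates* (IOCV) asks for a placement $x=(x_v)_{v\in V}$ in $\mathbb R^d$ such that

(i) the point $s$, which stays where it is, lies on the new edge $ab$;

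(ii) as a point of this edge, $s$ is an obnoxious center of the new network;

(iii) subject to (i) and (ii), the cost $C(x)=\sum_v c_v\|x_v-p_v\|$ is minimum.

We take $s$ as the origin, assume $c_a\le c_b$, and put
$$\bar c=c_a+c_b,\qquad L(x)=\max_{uv\in E}\|x_u-x_v\|.$$
A placement is *symmetric* if $x_a=-x_b$. By Lemma 2.1, it is feasible if and only if it is symmetric and $L(x)=2\|x_b\|$. Vertices are allowed to coincide, so the minimum cost $C^*$ is attained.

A norm is *semialgebraic* if its unit ball is described by a Boolean combination of polynomial inequalities with rational coefficients. Examples are the $\ell_p$-norms with rational $p\ge1$ or $p=\infty$. Fixing a norm includes fixing its dimension.

All our algorithms work with the function
$$F(x)=C(x)+\bar c\,\bigl(L(x)-2\|x_b\|\bigr),$$
defined on symmetric placements.

**Lemma 2.2** (stretching) *Every symmetric placement $x$ can be turned into a feasible placement of cost at most $F(x)$ by moving only $a$ and $b$. Hence $C^*=\min F$.*

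*Proof* Write $x_b=\|x_b\|\theta$ with $\|\theta\|=1$, and let $\tau=L(x)-2\|x_b\|\ge0$. Move $b$ by $\tau\theta$ and $a$ by $-\tau\theta$, at an extra cost of at most $\bar c\tau$. The edge $e^s$ now has length $L(x)+\tau$. Every other edge has at most one end in $\{a,b\}$, so it is no longer than this. Finally, $F=C$ on feasible placements. □

Stretching slightly further makes $e^s$ the unique longest edge, after which the other vertices can be perturbed. Thus forbidding coincident vertices would not change the infimum of the cost.

As is usual for differences of convex functions (Horst and Tuy 1996), we linearize the concave term. For a linear functional $\varphi$ of dual norm at most 1, let
$$F_\varphi(x)=C(x)+\bar c\,\bigl(L(x)-2\varphi(x_b)\bigr).$$
This function is convex, and $F_\varphi\ge F$ with equality when $\varphi(x_b)=\|x_b\|$. So the only difficulty is to find the new direction of $e^s$.

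## 3 The solution algorithms

We distinguish four cases. The first two are solved exactly.

**Case 1** *The norm is polyhedral.*

If $\|w\|=\max_{j\le k}\varphi_j(w)$, then $F=\min_jF_{\varphi_j}$, and minimizing $F_{\varphi_j}$ is a linear program. For a fixed semialgebraic polyhedral norm the coefficients lie in a fixed real algebraic number field, over which linear programming is polynomial (Adler and Beling 1994; Beling 2001). This yields

**Theorem 3.1** *If the unit ball is a polytope with $k$ facets, IOCV reduces to $k$ linear programs. It is polynomially solvable for every fixed semialgebraic polyhedral norm.*

**Case 2** *The norm is fixed and semialgebraic, and the costs are comparable.*

For a placement $x$ let $S(x)=\{v\in V\setminus\{a,b\}:x_v\ne p_v\}$. The next lemma holds for all norms and costs.

**Lemma 3.2** *Some optimal placement satisfies $\sum_{v\in S(x)}c_v<2\bar c$, and $c_v<\bar c$ for all $v\in S(x)$.*

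*Proof* Choose a minimizer $x$ of $F$ with $|S(x)|$ minimum. Suppose that the sum is at least $2\bar c$. Let $\tau=\min_{v\in S(x)}\|x_v-p_v\|$, and move every $v\in S(x)$ by distance $\tau$ towards $p_v$. Then $C$ drops by at least $2\bar c\tau$ and $L$ grows by at most $2\tau$. So $F$ does not increase while $S(x)$ shrinks, a contradiction.

Similarly, returning a single vertex $v$ to $p_v$ raises $L$ by at most $\|x_v-p_v\|$, which excludes $c_v\ge\bar c$. Now apply Lemma 2.2, which leaves $S(x)$ unchanged. □

If $\bar c/\min_vc_v$ is bounded by a constant, we can enumerate the possible sets $S(x)$. For each of them, IOCV has a bounded number of real variables and is described by polynomially many polynomials of bounded degree. Such problems can be solved exactly, with algebraic numbers as output, in polynomial time (Basu et al. 2006). We obtain

**Theorem 3.3** *For a fixed semialgebraic norm and a fixed bound on $\bar c/\min_vc_v$, IOCV is polynomially solvable. If all cost coefficients are equal, some optimal solution moves at most three vertices besides $a$ and $b$.*

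**Case 3** *The norm is fixed and semialgebraic, and the costs are arbitrary.*

Define
$$H(w)=\min\{F(x):x_b=w=-x_a\}.$$
Evaluating $H$ is a convex problem. Changing $w$ by $h$ changes $C$ by at most $\bar c\|h\|$, and each of $L$ and $2\|w\|$ by at most $2\|h\|$. Hence $H$ is $5\bar c$-Lipschitz.

**Procedure GRID** (Input: $\varepsilon\in(0,1/17]$ and a family $\mathcal W$ of linear subspaces containing $p_b$)

1. Choose $\varphi_0$ of dual norm 1 with $\varphi_0(p_b)=\|p_b\|$. Compute $T=\min F_{\varphi_0}$ and put $r=T/\bar c$.
2. For every $W\in\mathcal W$, evaluate $H$ on an $\varepsilon r$-net of $\{w\in W:\|w-p_b\|\le4r\}$.
3. Among the placements found in Steps 1 and 2, take one with the least value of $F$ and stretch it.

Let $x^*$ be optimal and put $w^*=x^*_b$. Let $\rho$ be the distance from $w^*$ to the ray $R=\{tp_b:t\ge0\}$. Both $p_b$ and $-p_a$ lie on $R$, so
$$\bar c\rho\le C^*.\tag{1}$$
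The function $\|w\|-\varphi_0(w)$ is 2-Lipschitz and vanishes on $R$. Therefore
$$C^*\le T\le C^*+2\bar c\,\bigl(\|w^*\|-\varphi_0(w^*)\bigr)\le5C^*.\tag{2}$$

**Lemma 3.4** *The output of GRID costs at most $T$. If some $W\in\mathcal W$ contains a point $w$ with $H(w)\le2C^*$, it also costs at most $H(w)+25\varepsilon C^*$.*

*Proof* The first claim follows from $F\le F_{\varphi_0}$. For the second, $c_b\|w-p_b\|\le H(w)\le2T$ gives $\|w-p_b\|\le4r$. So some net point has value at most $H(w)+5\varepsilon T$, and (2) applies. □

Finite precision suffices, both for a fixed semialgebraic norm and for the Euclidean norm in any dimension. In either case the norm of a rational vector is an algebraic number of bounded degree and polynomial encoding length, so we can test whether $p$ is already feasible. If it is not, one of $\|p_a+p_b\|$ and $L(p)-\|p_a-p_b\|$ is positive, and some vertex must move by at least a quarter of this amount. Hence $C^*\ge2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input size.

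The convex functions to be minimized are $2^{\mathrm{poly}}$-Lipschitz and bounded below by $C$. The ellipsoid method therefore minimizes them within any additive error $2^{-\mathrm{poly}}$ in polynomial time (Grötschel et al. 1988). For an exactly feasible rational output, perturb $x_b$ if it is zero and round the stretching factor up.

With $\mathcal W=\{\mathbb R^d\}$ and $w=w^*$, Lemma 3.4 gives

**Theorem 3.5** *For every fixed semialgebraic norm on $\mathbb R^d$, IOCV has a fully polynomial approximation scheme, which solves $O(\varepsilon^{-d})$ convex programs.*

**Case 4** *The norm is Euclidean and $d$ is part of the input.*

A net of the whole space is now too large. As in the core-set method of Bădoiu et al. (2002), we search subspaces spanned by a few input points. We also add some coordinate directions, which provide room to lengthen $e^s$. Put
$$\delta=\varepsilon^2,\qquad k_1=1+\lceil\delta^{-6}\rceil,\qquad k_2=\lceil4\delta^{-2}\ln(2n)\rceil.$$
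For every $S\subseteq V$ with $b\in S$ and $|S|\le k_1$, let $W_S$ be spanned by the points $p_v$, $v\in S$, and the first $\min\{d,k_1+k_2\}$ coordinate vectors. Let $\mathcal W$ consist of these subspaces.

**Lemma 3.6** *Either $T\le(1+2\varepsilon)C^*$, or some $W_S$ contains a point $w$ with $H(w)\le(1+17\varepsilon)C^*$.*

*Proof* Suppose that $\rho\le\varepsilon\|w^*\|$. Then $w^*$ is zero or makes an acute angle $\alpha$ with $R$. From $1-\cos\alpha\le\sin^2\alpha$ we get $\|w^*\|-\varphi_0(w^*)\le\varepsilon\rho$, and (1) and (2) give the first alternative.

Otherwise scale the instance so that $\|w^*\|=1$. Then $\bar c\le C^*/\varepsilon$ by (1). We may assume $d>k_1+k_2$, since otherwise $W_S=\mathbb R^d$.

Start with $S=\{b\}$. Let $U$ be the span of $\{p_v:v\in S\}$ and let $h$ be the component of $w^*$ orthogonal to $U$. While some $v$ satisfies $|\langle h,p_v\rangle|>\delta^3\|p_v\|$, add it to $S$ and update $U$ and $h$. Each step reduces $\|h\|^2$ by more than $\delta^6$, so we end with $|S|\le k_1$.

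If $\|h\|\le\delta$, then $w=w^*-h\in U$ has $H(w)\le C^*+5\bar c\delta\le(1+5\varepsilon)C^*$. So assume $\|h\|>\delta$. The unit vector $\theta=h/\|h\|$ then satisfies
$$|\langle\theta,p_v\rangle|\le\delta^2\|p_v\|\qquad(v\in V).\tag{3}$$

We shall replace $\theta$ by a direction in $W_S$. Let $Y$ consist of all points $p_v$ and $x_v^*$. Take $k_2$ orthonormal vectors in $W_S\cap U^\perp$, and let $\theta'$ be their sum with random signs, divided by $\sqrt{k_2}$. By Hoeffding's inequality, a fixed vector $y$ has $|\langle\theta',y\rangle|>\delta\|y\|$ with probability at most $2e^{-k_2\delta^2/2}\le1/(2n^2)$. The set $Y$ has fewer than $2n^2$ unordered pairs. Hence some choice of signs gives
$$|\langle\theta',D-\langle D,\theta\rangle\theta\rangle|\le\delta\|D\|\qquad\text{for all }D\in Y-Y.\tag{4}$$

Define $\psi(t)=\max\{-1,\min\{1,t\}\}$, $\chi(y)=\max\{0,\min\{1,2-\delta\|y\|\}\}$ and
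$$\Phi(y)=y+\chi(y)\,\psi(\langle y,\theta\rangle)\,(\theta'-\theta).$$
Let $y,y'\in Y$, $D=y-y'$ and $t=\langle D,\theta\rangle$. The function $\psi$ is monotone and 1-Lipschitz, and $\chi$ is $\delta$-Lipschitz. Consequently
$$\Phi(y)-\Phi(y')=D+(\mu t+\mu')(\theta'-\theta)$$
with $0\le\mu\le1$ and $|\mu'|\le\delta\|D\|$. By (4),
$$\|D+t(\theta'-\theta)\|^2=\|D\|^2+2t\langle\theta',D-t\theta\rangle\le(1+2\delta)\|D\|^2.$$
By convexity the same bound holds with $\mu t$ in place of $t$. Therefore
$$\|\Phi(y)-\Phi(y')\|\le(1+3\delta)\|y-y'\|.\tag{5}$$

Since $\chi(y)=0$ for $\|y\|\ge2/\delta$, (3) gives $\|\Phi(p_v)-p_v\|\le4\delta$. The map $\Phi$ fixes $p_a$ and $p_b$, which lie in $U$. Moreover $\Phi(\pm w^*)=\pm w$, where $w=w^*-h+\|h\|\theta'$ is a unit vector in $W_S$.

Thus $x_v=\Phi(x_v^*)+p_v-\Phi(p_v)$ is a symmetric placement with $x_b=w$. By (5), it has $C(x)\le(1+3\delta)C^*$ and $L(x)\le2(1+3\delta)+8\delta$. It follows that
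$$H(w)\le(1+3\delta)C^*+14\delta\bar c\le(1+17\varepsilon)C^*.\qquad\square$$

There are at most $n^{k_1}$ subspaces, each of dimension $q\le2k_1+k_2$. By a volume comparison, a cubic lattice of mesh $\varepsilon r/\sqrt q$ provides a net with $(O(1/\varepsilon))^q$ points. This is polynomial in $n$ for fixed $\varepsilon$. Lemmas 3.4 and 3.6 bound the cost of the output by $(1+42\varepsilon)C^*$, and we conclude

**Theorem 3.7** *Euclidean IOCV has a deterministic polynomial approximation scheme, even if the dimension is part of the input.*

## 4 The hardness results

### 4.1 Non-polygonal norms in the plane

The reduction uses the edge $e^s$ to enforce one non-convex quadratic inequality, while the rest of the network enforces linear constraints. Hardness of problems with a single such quadratic term goes back to Pardalos and Vavasis (1991) and Matsui (1996). We need a version of Matsui's construction that tolerates small errors.

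We start from the NP-complete problem SUBSET SUM (Garey and Johnson 1979): given positive integers $\alpha_1,\dots,\alpha_N,B$, is $\sum_k\alpha_k\beta_k=B$ solvable with $\beta\in\{0,1\}^N$?

**Lemma 4.1** *From an instance of SUBSET SUM one can compute in polynomial time a rational $\varepsilon_0>0$ and a system $(P)$ in variables $t_1,\dots,t_M$ with the following properties. The system consists of the bounds $0\le t_i\le1$ and of equations $t_i=1$ and $t_i+t_j=t_k$, where indices may repeat.*

(a) *If the instance is solvable, then $(P)$ has a solution with $t_2=t_1^2$.*

(b) *If some $t$ violates each constraint of $(P)$, and the inequality $t_2\le t_1^2$, by at most $\varepsilon_0$, then the instance is solvable.*

*Proof* Take variables $\beta_k,\pi_k,X_k,Y_k\in[0,1]$ with $X_0=Y_0=0$, $\sum_k\alpha_k\beta_k=B$ and
$$4X_k=3\beta_k+X_{k-1},\qquad16Y_k=9\beta_k+6\pi_k+Y_{k-1},\qquad\pi_k\ge\beta_k+X_{k-1}-1$$
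for $k=1,\dots,N$. Put $t_1=X_N$ and $t_2=Y_N$. For binary $\beta$, the choice $\pi_k=\beta_kX_{k-1}$ gives $Y_k=X_k^2$, which proves (a).

Every solution satisfies
$$\beta_kX_{k-1}-\pi_k\le\min\{\beta_kX_{k-1},(1-\beta_k)(1-X_{k-1})\}\le\beta_k(1-\beta_k),$$
and hence
$$16(Y_k-X_k^2)\ge3\beta_k(1-\beta_k)+Y_{k-1}-X_{k-1}^2.$$
Let $A=\sum_k\alpha_k$. If the instance is unsolvable, some $\beta_k$ has distance at least $1/A$ from $\{0,1\}$. Then $t_2-t_1^2\ge\Gamma:=16^{-N}/A$.

To reach the required form, turn each inequality for $\pi_k$ into an equation, using twice a slack variable in $[0,1]$. Write constants as multiples of a variable equal to 1. Arrange each equation with nonnegative coefficients on both sides, and divide by a power of 2 so that the coefficients on each side sum to at most 1. Each side is then a sum of polynomially many terms $2^{-j}t_i$. It can be built by halvings $t'+t'=t$ and additions, with all intermediate values in $[0,1]$. The two sides are equated with the help of a zero variable, defined by $t+t=t$.

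For (b), consider the polytope of pairs $(t,\varepsilon)$ such that $0\le\varepsilon\le1$ and $t$ violates each constraint of $(P)$ by at most $\varepsilon$. By Cramer's rule and Hadamard's inequality, each of its vertices has $\varepsilon=0$ or $\varepsilon\ge1/\Lambda$, where $\Lambda=3^{M+1}$. Put $\varepsilon_0=\Gamma/(14\Lambda)$.

Let $t$ be as in (b), and write $(t,\varepsilon_0)$ as a convex combination of vertices. Those with $\varepsilon>0$ have total weight at most $\Lambda\varepsilon_0<1$. All coordinates lie in $[-1,2]$, so $(P)$ has an exact solution $t'$ with $\|t-t'\|_\infty\le3\Lambda\varepsilon_0$. It satisfies $t_2'-(t_1')^2\le13\Lambda\varepsilon_0<\Gamma$. Hence the instance is solvable. □

**Coordinates.** Fix a semialgebraic norm in the plane whose unit ball is not a polygon. From now on, implied constants depend only on this norm.

The unit circle is a finite union of points and analytic arcs (Bochnak et al. 1998). Not all arcs are straight, so the circle contains an open analytic arc with nowhere vanishing curvature. Choose on it a point $\nu$ and a tangent vector at $\nu$, both with algebraic coordinates. We use coordinates $(\xi,\zeta)$ in which the tangent vector is $(1,0)$ and $\nu=(0,1)$. By homogeneity there is an algebraic $\kappa>0$ such that, near $\xi=\zeta=0$,
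$$\|(\xi,1+\zeta)\|=1+\zeta+\kappa\xi^2+O(|\xi|^3+|\zeta|^3).\tag{6}$$

The tangent direction turns along the arc. If the tangent vector was chosen long enough, every nonzero functional $\omega=\alpha\xi+\beta\zeta$ with $|\alpha|\le|\beta|$ is therefore a positive multiple of the derivative of the norm at a point $\nu_\omega$ of the arc or its negative. We call these functionals *regular*. They satisfy
$$0\le\|\nu_\omega+y\|-1-\frac{\omega(y)}{\omega(\nu_\omega)}\le O(\|y\|^2),\tag{7}$$
where the left inequality holds for all $y$ by convexity. Put
$$f=\zeta,\qquad g=\xi+2\zeta,\qquad h=\xi+3\zeta.$$
A pair $(\varphi,\psi)$ is *admissible* if one member is $\pm f$ and the other is $\pm g$, $\pm h$ or $\pm(g+h)$. Then $\varphi$ and $\psi$ are linearly independent, and $\varphi$, $\psi$, $\varphi+\psi$ and $\varphi-\psi$ are regular. Only finitely many vectors $\nu_\omega$ will occur, all of them algebraic.

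Let $K$ be a large integer, to be fixed below, and put
$$\sigma=4^{-K},\qquad\lambda=\sigma^2/\kappa,\qquad\eta=\sigma^{5/2}.$$
Every vertex $v\ne a$ will have a *nominal position*. Its offset from this position in a placement is denoted by $\Delta_v=(\xi_v,\zeta_v)$. The vertices that store numbers are called *registers* and have nominal position $o=\nu/2$. The vertices that are meant to stay in place are called *anchors*.

**A gadget for one inequality.** An upper bound on an edge length acts like a cable, and (7) is the usual linearization of a cable (Roth and Whiteley 1981). Planar bar frameworks are known to simulate linear equations (Kyng and Zhang 2017). Here we must manage with cables of one common length.

Let $u\ne v$ be registers and let $(\varphi,\psi)$ be admissible. We wish to impose
$$\varphi(\Delta_u)+\psi(\Delta_v)\ge\gamma\tag{8}$$
at a *scale* $r\in[\lambda,\sigma/\kappa]$, where $|\gamma|\le r$. Put $\tau=\sqrt\sigma\,r$. Introduce *joints* $J_1,J_2,J_3$ with nominal positions
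$$o+\nu_\varphi,\qquad o+\nu_\psi,\qquad o+\nu_\varphi+\nu_\psi,$$
and the edges $uJ_1$, $vJ_2$, $J_1J_3$, $J_2J_3$. Assign to the three joints the pairs
$$(\omega,\beta)=(\psi-\varphi,\,0),\quad(\varphi-\psi,\,0),\quad(-\varphi-\psi,\,7\tau-\gamma),$$
respectively. Connect each joint to a new anchor, whose nominal position is that of the joint minus $(1-\beta/\omega(\nu_\omega))\nu_\omega$.

**Lemma 4.2** *For sufficiently small $\sigma$ the following holds.*

(a) *Suppose that $\Delta_u,\Delta_v=O(r)$ satisfy (8) and that the three anchors are at their nominal positions. Then the joints can be placed with offsets $O(r)$ so that all seven edges have length at most 1.*

(b) *Suppose that the three anchors have offsets $O(\eta)$ and that the seven edges have length at most $1+O(\eta)$. Then (8) is violated by at most $O(\sqrt\sigma\,r)$.*

*Proof* Write $\Delta_i$ for the offset of $J_i$. With the anchors at their nominal positions, each edge vector has the form $\nu_\omega+y$, and the seven values $\omega(y)$ are
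$$\begin{gathered}\varphi(\Delta_1-\Delta_u),\quad(\psi-\varphi)(\Delta_1),\quad\psi(\Delta_2-\Delta_v),\quad(\varphi-\psi)(\Delta_2),\\ \psi(\Delta_3-\Delta_1),\quad\varphi(\Delta_3-\Delta_2),\quad\gamma-7\tau-(\varphi+\psi)(\Delta_3).\end{gathered}$$
Their sum is $\gamma-7\tau-\varphi(\Delta_u)-\psi(\Delta_v)$.

For (a), linear independence lets us choose $\Delta_1,\Delta_2,\Delta_3=O(r)$ in turn so that the first six values equal $-\tau$. By (8), the seventh is at most $-\tau$. By (7), each edge has length at most $1-\Omega(\tau)+O(r^2)$. This is at most 1 because $r^2=O(\sqrt\sigma\,\tau)$.

For (b), return the anchors to their nominal positions, which changes lengths by $O(\eta)$. By the left inequality in (7), each of the seven values is at most $O(\eta)$. Summing shows that (8) is violated by at most $7\tau+O(\eta)$, and $\eta=\kappa\sqrt\sigma\,\lambda=O(\tau)$. □

**The network.** The vertex $b$ is a register. There is also a register $v_i$ for each variable of $(P)$, and a register $q$ which is an anchor. We use one gadget for each inequality below and two for each equation. An inequality on a single register is brought into the form (8) by adding $f(\Delta_q)$ or $g(\Delta_q)$.

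1. At scale $\lambda$, impose $0\le f(\Delta_{v_i})\le\lambda$ and $g(\Delta_{v_i})=0$ for all $i$. For each equation $t_i=1$, also impose $f(\Delta_{v_i})=\lambda$.
2. For each equation $t_i+t_j=t_k$, take a new register $u$ and impose at scale $\lambda$
$$g(\Delta_u)=f(\Delta_{v_i}),\qquad h(\Delta_u)=f(\Delta_{v_j}),\qquad(g+h)(\Delta_u)=f(\Delta_{v_k}).$$
3. Let $u_0=v_1$ and take new registers $u_1,\dots,u_{2K}$. Using the construction of item 2 at scale $2^j\lambda$, impose $f(\Delta_{u_j})=2f(\Delta_{u_{j-1}})$ for $j=1,\dots,2K$.
4. At scale $2^{2K}\lambda=\sigma/\kappa$, impose $g(\Delta_b)=f(\Delta_{u_{2K}})$ and $|f(\Delta_b)|\le\sigma/\kappa$.

Finally, add the vertex $a$ with edges $ab$ and $av_2$, and two anchors $q_\pm$ with nominal positions $o\pm\nu$, both adjacent to $q$.

Let $p_b=-p_a$ be a nonzero rational vector of norm at most $\sigma^3$. The other vertices start at distinct rational points within $\sigma^3/n$ of their nominal positions. Here rationality refers to the original coordinates. The vertices $a$, $b$ and all anchors have cost coefficient 1, and all other vertices have cost coefficient $\sigma^3/n$. This instance can be computed in time polynomial in $K$ and the size of $(P)$.

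The quadratic inequality comes from the edge $av_2$. In a symmetric placement,
$$x_b-x_a=\nu+2\Delta_b,\qquad x_{v_2}-x_a=\nu+\Delta_b+\Delta_{v_2}.$$
Let $z$ be the length of $e^s$. If $\Delta_b=O(\sigma)$ and $\Delta_{v_2}=O(\sigma^2)$, then (6) gives
$$z=1+2\zeta_b+4\kappa\xi_b^2+O(\sigma^3)\tag{9}$$
and, after eliminating $\zeta_b$,
$$\|x_{v_2}-x_a\|=\tfrac12(1+z)+\zeta_{v_2}-\kappa\xi_b^2+O(\sigma^3).\tag{10}$$

**Lemma 4.3** *For a suitable $K=O(\log(1/\varepsilon_0))$, the SUBSET SUM instance is solvable if and only if $C^*\le1+\eta$.*

*Proof* Let $t$ be as in Lemma 4.1(a). Put all anchors at their nominal positions. Place the registers $v_i$ and $u_j$ so that $g$ vanishes on their offsets and
$$f(\Delta_{v_i})=\lambda t_i,\qquad f(\Delta_{u_j})=2^j\lambda t_1.$$
Place the auxiliary registers of items 2 and 3 according to their equations.

Near $o$, the circle $\|x_b\|=1/2$ is a curve $\zeta_b=O(\xi_b^2)$, along which $g(\Delta_b)=\xi_b+O(\xi_b^2)$. So we can put $b$ on this circle with $g(\Delta_b)=\sigma t_1/\kappa$. Then $\xi_b=\sigma t_1/\kappa+O(\sigma^2)$ and $\zeta_b=O(\sigma^2)$. Set $x_a=-x_b$, so that $z=1$.

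All conditions in items 1–4 now hold, and each condition of scale $r$ involves offsets $O(r)$. Place the joints by Lemma 4.2(a). Since $t_2=t_1^2$, the edge $av_2$ has length $1+O(\sigma^3)$ by (10). All other edges have length at most 1. After the anchors are returned to their input positions, both $L(x)$ and $C(x)$ are at most $1+O(\sigma^3)$. Lemma 2.2 gives $C^*\le1+O(\sigma^3)\le1+\eta$.

Conversely, let $x$ be feasible with $C(x)\le1+\eta$. Let $D$ be the sum of the norms of the offsets of all anchors. Then $C(x)\ge z+D-3\sigma^3$. The path $q_-qq_+$ shows that $2z\ge2-D$. These inequalities imply
$$|z-1|=O(\eta),\qquad D=O(\eta).$$
No edge is longer than $z$, so Lemma 4.2(b) applies to every gadget. As $\Delta_q=O(\eta)$, every condition of scale $r$ holds up to $O(\sqrt\sigma\,r)$.

Define $t_i=f(\Delta_{v_i})/\lambda$. By items 1 and 2, $t$ violates each constraint of $(P)$ by $O(\sqrt\sigma)$, and $\Delta_{v_2}=O(\sigma^2)$. In item 3, the ratio $f(\Delta_{u_j})/(2^j\lambda)$ changes by $O(\sqrt\sigma)$ from one index to the next. Item 4 thus gives $\Delta_b=O(\sigma)$ and
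$$g(\Delta_b)=\frac\sigma\kappa\bigl(t_1+O(K\sqrt\sigma)\bigr).$$
By (9) we have $\zeta_b=O(\sigma^2)$, so the same estimate holds for $\xi_b=g(\Delta_b)-2\zeta_b$.

The edge $av_2$ has length at most $z$, so (10) gives $\zeta_{v_2}\le\kappa\xi_b^2+O(\eta)$. Division by $\lambda$ yields
$$t_2\le t_1^2+O(K\sqrt\sigma).$$
All violations are therefore $O(K2^{-K})$. They are at most $\varepsilon_0$ if $K$ is a sufficiently large constant multiple of $\lceil\log(1/\varepsilon_0)\rceil$. Lemma 4.1(b) completes the proof. □

Together with Theorem 3.1, this proves our main result.

**Theorem 4.4** *Fix a semialgebraic norm in the plane. If its unit ball is a polygon, IOCV is polynomially solvable. Otherwise IOCV is NP-hard, even if the cost coefficients take only two values.*

By Theorem 3.3, the ratio of these two values cannot be bounded by a constant unless P = NP.

### 4.2 Euclidean spaces of unbounded dimension

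We adapt the reduction of Jones and McPartlon (2020) for spherical discrepancy. It is NP-complete to decide whether $\{1,\dots,d\}$ can be 2-colored so that no triple of a given family is monochromatic (Lovász 1973). Let $d\ge3$. Let $Y$ consist of the coordinate vectors $\pm\mathbf e_i$ and, for each triple $i<j<k$ of the family, the unit vectors $\pm(2\mathbf e_i+2\mathbf e_j+\mathbf e_k)/3$. Put
$$\mu=\min_{\|\theta\|=1}\max_{y\in Y}\langle y,\theta\rangle.$$

A proper coloring, written as a vector with entries $\pm d^{-1/2}$, shows that $\mu\le d^{-1/2}$. Conversely, suppose that $\mu^2\le1/d+1/(2d^2)$. A minimizer $\theta$ then has $\theta_i^2\ge1-(d-1)\mu^2\ge1/(2d)$ for all $i$. A triple on which $\theta$ has constant sign would give $\mu^2\ge25/(18d)$, which is impossible. So the signs of $\theta$ form a proper coloring. If no proper coloring exists, it follows that $\mu\ge d^{-1/2}+d^{-3/2}/5$.

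Take the star with center $b$, the leaf $a$, and one further leaf at each point of $Y$. Let $p_b=-p_a=\mathbf e_1/(100d^2)$ and $c_a=c_b=1$, and give the other leaves cost coefficient 2. By Lemma 3.2, only $a$ and $b$ need to move. For a unit vector $\theta$ and $r\ge0$, the position $x_b=r\theta$ is feasible if and only if $1+2r\max_{y\in Y}\langle y,\theta\rangle\le3r^2$. Hence
$$\Bigl|C^*-\tfrac23\bigl(\mu+\sqrt{\mu^2+3}\bigr)\Bigr|\le\frac1{50d^2}.$$
Thus $C^*\le3$, and the optimal values of colorable and non-colorable instances are separated by a gap of at least $d^{-3/2}/11$. This gives the counterpart of Theorem 3.7.

**Theorem 4.5** *If the dimension is part of the input, Euclidean IOCV has no fully polynomial approximation scheme unless P = NP, even on stars with cost coefficients 1 and 2.*

## 5 Conclusion and further research

When edge lengths are changed by moving customers, the inverse obnoxious center problem depends on the geometry of the underlying space. For semialgebraic norms in the plane, hardness arises from the combination of a curved unit circle and widely differing costs. Removing either feature gives a polynomial algorithm.

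Our hard planar instances have crossing edges and tight clusters of vertices. We have not determined the complexity for crossing-free networks, or for trees in the Euclidean plane. Bounds on the displacements are a further open case for approximation, since they can prevent the stretching step. It would also be interesting to know whether Lemma 3.2 leads to a linear time algorithm for equal costs in the plane.
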